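# Connections for which the Newton Method on a Lie Group Converges Quadratically at Degenerate Critical Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton method of an affine connection on a Lie group is known to converge quadratically near a non-degenerate critical point. This paper studies when non-degeneracy can be dropped, with the Newton equation still solved exactly and without regularization. At every Morse–Bott critical point of every smooth function, all left invariant connections outside a proper algebraic set give convergence of order two, with bounds valid from the first step, from a set of initial points of density one. For analytic functions no other critical point has this property. At a Morse–Bott point, Q-quadratic convergence from *every* nearby point holds for a non-empty open set of these connections exactly when the Hessian is non-singular or its rank is at most the Radon–Hurwitz number of its nullity. For a prescribed connection and critical manifold, a criterion is obtained for generic functions on an open dense part of the manifold. It shows that torsion can restore convergence where the torsion free method fails.

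## 1. Introduction

Newton methods for cost functions on manifolds and Lie groups go back to Gabay (1982), Smith (1994) and Owren and Welfert (2000). Mahony and Manton (2002, Proposition 3.3 and Lemma 3.4) proved local quadratic convergence on an arbitrary Lie group, at a non-degenerate critical point, for connections having the one-parameter subgroups as geodesics. The result has since been extended to all connections and retractions (Absil et al., 2008) and to general families of parametrizations (Manton, 2015). It has also been made quantitative (Dedieu et al., 2003; Li et al., 2009). All of this work requires a non-singular Hessian.

Symmetry or redundant parameters produce manifolds of critical points, along which the Hessian is singular. The usual substitute for non-degeneracy is the Morse–Bott condition, under which the Newton method may fail (Rebjock and Boumal, 2025). Quadratic convergence is recovered by regularizing the Newton equation (Yamashita and Fukushima, 2001; Li et al., 2004; Rebjock and Boumal, 2025) or by truncating it to a known rank (Zeng, 2023). For the unmodified equation, the theory of singular solutions gives linear convergence from starlike domains (Griewank, 1980; Izmailov et al., 2018). Its regularity hypotheses exclude Morse–Bott manifolds.

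The present paper extends the theorem of Mahony and Manton to degenerate critical points while keeping the exact Newton equation. The connection, which is immaterial for quadratic convergence at a non-degenerate point, now decides the outcome. The main result, Theorem 5.3, applies to *every* Morse–Bott critical point of *every* smooth function. It covers saddles, flat critical manifolds and functions with symmetry. A generic left invariant connection gives convergence of order two from all but a fraction $r^\alpha$ of the ball of radius $r$. For analytic functions the Morse–Bott condition is necessary for this conclusion (Theorem 5.4). Theorem 3.1 determines when convergence from all points near a Morse–Bott point holds for an open set of connections. Theorem 5.5 treats a prescribed connection, such as a Cartan–Schouten connection, for generic functions and on an open dense subset of a prescribed critical manifold.

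Several ideas are borrowed. Griewank (1980) analysed singular Newton iterations through polar coordinates and the leading term of a determinant. Manton (2015) stressed that the choice of local coordinates is a design freedom. Composing a rational map with a generic linear map to control its exceptional orbits is a device from complex dynamics (cf. Diller et al., 2016).

Section 2 derives a rational model of the iteration. Section 3 deals with convergence from every nearby point. Section 4 bounds how often orbits of the model approach its singularities, and Section 5 uses this bound to prove convergence from most points. Section 6 contains examples and Section 7 concludes.

## 2. The Newton iteration near a critical manifold

This section fixes the iteration and the notions of convergence, and computes the leading part of a Newton step.

Let $G$ be a Lie group of dimension $n$ with Lie algebra $\mathfrak g$. Let $f:G\to\mathbb R$ be smooth and let $\nabla$ be a smooth affine connection. Write $\operatorname{Hess}f(X,Y)=(\nabla_Xdf)Y$. A *step* is a smooth map $(\sigma,Z)\mapsto\phi_\sigma(Z)$ such that $t\mapsto\phi_\sigma(tZ)$ agrees to second order at $t=0$ with the geodesic of initial velocity $Z\in T_\sigma G$.

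Left invariant connections correspond to bilinear maps $\omega:\mathfrak g\times\mathfrak g\to\mathfrak g$, through $\nabla_XY=\omega(X,Y)$ for left invariant fields. The left trivialized velocity of a geodesic satisfies $\dot v+\omega(v,v)=0$. For these connections we therefore use the step

$$\phi_\sigma(Z)=\sigma\exp\big(Z-\tfrac12\omega(Z,Z)\big).\tag{1}$$

ALGORITHM 2.1. *If $\sigma_k$ is critical, put $Z_k=0$. Otherwise solve*

$$\operatorname{Hess}f_{\sigma_k}(Z_k,\cdot)=-df_{\sigma_k}.\tag{2}$$

*Put $\sigma_{k+1}=\phi_{\sigma_k}(Z_k)$.* □

The iteration is *well defined* if the Hessian is non-singular at each non-critical iterate. For skew $\omega$ the update is $\sigma_k\exp Z_k$, the iteration of Mahony and Manton. This includes the Cartan–Schouten $(-)$, $(0)$ and $(+)$ connections, for which $\omega(X,Y)$ is $0$, $\frac12[X,Y]$ and $[X,Y]$.

Lengths and volumes are measured in a chart centred at a critical point $\mu$. When the iterates converge to $\sigma_\infty$, write $e_k=|\sigma_k-\sigma_\infty|$.

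DEFINITION 2.2. Property **(QA)**, quadratic convergence from all points, holds at $\mu$ if there is a constant $K$ with the following property. For every $\sigma_0$ near $\mu$ the iteration is well defined, converges to a critical point, and satisfies

$$e_0\le K|\sigma_0|,\qquad |Z_k|\le Ke_k,\qquad e_{k+1}\le Ke_k^2.$$

Property **(QM)**, quadratic convergence from most points, holds at $\mu$ if for every $\varepsilon\in(0,1)$ there is $\alpha>0$ with the following property. For all small $r$, and all $\sigma_0$ in the ball of radius $r$ outside a subset of relative volume at most $r^\alpha$, the iteration is well defined, converges to a critical point, and satisfies

$$e_k+|Z_k|\le r^{(1-\varepsilon)2^k},\qquad e_{k+1}\le r^{-\varepsilon(3/2)^k}e_k^2\qquad(k\ge0).\tag{3}$$

Both properties are independent of the chart, and (QA) implies (QM). The bounds (3) give $e_{k+1}\le e_k^{2-\varepsilon_k}$ with $\varepsilon_k=\frac{\varepsilon}{1-\varepsilon}(3/4)^k$. Thus the convergence is R-quadratic and its Q-order is at least two, although $e_{k+1}/e_k^2$ is not asserted to be bounded. A statement holds for *generic* values of a parameter if it holds outside the zero set of a non-zero polynomial.

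The point $\mu$ is *Morse–Bott* if the critical points near $\mu$ form a submanifold $N$ with $T_\mu N=\ker\operatorname{Hess}f_\mu$. Its *nullity* is $d=\dim N$ and its *rank* is $m=n-d$. Functions constant near $\mu$ are excluded throughout, so that $m\ge1$.

Take coordinates $z=(x,y)\in\mathbb R^d\times\mathbb R^m$ centred at $\mu$ with $N=\{y=0\}$. Then

$$f=f(\mu)+\tfrac12y\cdot Ay+\tfrac12y\cdot A_xy+c(y)+O(|z|^4).$$

Here $A$ is symmetric and invertible, $A_x$ is symmetric and linear in $x$, and $c$ is a cubic form. The triple $J=(A,A_\bullet,c)$ is the *3-jet* of $f$. Every such triple occurs.

Let $\Gamma(\partial_i,\partial_j)\in\mathbb R^m$ be the $y$-component of $\nabla_{\partial_i}\partial_j$ at $\mu$, extended bilinearly. Let $\beta$ be the restriction of $\Gamma$ to $\mathbb R^d\times\mathbb R^d$. This is the second fundamental form of $N$, which need not be symmetric when $\nabla$ has torsion. Regard $u,X\in\mathbb R^d$ and $y,Y\in\mathbb R^m$ as vectors of $\mathbb R^n$. For a conormal vector $\xi\in\mathbb R^m$ define

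$$X\cdot B(\xi)u=\xi\cdot\beta(u,X),\qquad \Delta(\xi)=\det B(\xi),\qquad Y\cdot\Gamma^*(\xi,Z)=\xi\cdot\Gamma(Z,Y),$$

with $\Delta=1$ if $d=0$. Up to a positive factor, $\Delta$ is a polynomial on the conormal space determined by $N$ and $\nabla$.

Call $P=(\Gamma,J)$ a *datum*. With $\xi=Ay$, define a quadratic map $w$ by

$$X\cdot w(\xi)=\xi\cdot\Gamma(y,X)-\tfrac12y\cdot A_Xy.\tag{4}$$

When $\Delta(\xi)\ne0$, put $u=B(\xi)^{-1}w(\xi)$ and

$$Q(y)=A^{-1}\big[\operatorname{grad}c(y)-A_uy+\Gamma^*(\xi,u-y)\big]-\tfrac12\Gamma(u-y,u-y).\tag{5}$$

The *model* $Q=Q_P$ is rational and homogeneous of degree two. Moving the origin to $(x,0)$ gives a datum $P(x)$, smooth in $x$, whose model is written $Q_x$.

LEMMA 2.3. *There are a $d\times d$ matrix $M$ and a vector $W$, smooth in $(x,r,\theta)$ for small $x,r$ and $|\theta|\le2$, such that for $r>0$ the solutions of (2) at $z=(x,r\theta)$ are exactly*

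$$Z=(ru,\,-r\theta+r^2v),\qquad Mu=W.$$

*Here $v$ is an affine function of $u$ with smooth coefficients. For small $Z$ the next iterate is*

$$z_+=(x_+,y_+)=(x+rF_1,\;r^2F_2),$$

*where $F_1,F_2$ are polynomials of degree at most two in $u$, with coefficients smooth in $(x,r,\theta,ru)$. At $r=0$, in terms of the datum $P(x)$, one has $M=B(A\theta)$ and $W=w(A\theta)$, and $F_2=Q_x(\theta)$ if $M$ is invertible.*

*Proof.* Write (2) as $HZ=-\operatorname{grad}f$. Since $df$ vanishes on $N$, Taylor's formula gives smooth functions $H_i,g_i$ of $(x,r,\theta)$ with

$$H=\begin{pmatrix}rH_1&rH_2\\ rH_3&H_4\end{pmatrix},\qquad \partial_xf=r^2g_1,\qquad H_4y-\partial_yf=r^2g_2,$$

and $H_4$ is invertible. Substituting the stated form of $Z$ and dividing by $r^2$ gives

$$H_1u+rH_2v=H_2\theta-g_1,\qquad H_3u+H_4v=g_2.$$

Eliminating $v$ gives $Mu=W$ with

$$M=rH_2H_4^{-1}H_3-H_1,\qquad W=g_1-H_2\theta+rH_2H_4^{-1}g_2.$$

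At $r=0$, with $\xi=A\theta$, one has $H_1=-B(\xi)$, $H_4=A$ and

$$X\cdot H_2\theta=\theta\cdot A_X\theta-\xi\cdot\Gamma(\theta,X),\qquad X\cdot g_1=\tfrac12\theta\cdot A_X\theta,$$

$$H_3u=A_u\theta-\Gamma^*(\xi,u),\qquad g_2=\operatorname{grad}c(\theta)-\Gamma^*(\xi,\theta).$$

Finally, $\phi_z(Z)=z+Z+\mathcal E_{z,Z}(Z,Z)$ for a bilinear map $\mathcal E$ smooth in $(z,Z)$. By the geodesic equation, the $y$-component of $\mathcal E_{(x,0),0}(Z,Z)$ is $-\frac12\Gamma(Z,Z)$. The assertions follow on comparison with (4) and (5). □

LEMMA 2.4. *Let $\Omega$ be a set of points $(\chi,\theta)$ of the unit ball on which the distance from $w(A\theta)$ to the range of $B(A\theta)$ has a positive lower bound. Then, as $r\to0$, the solutions of (2) at points of $r\Omega$ are bounded away from zero.*

*Proof.* By Lemma 2.3, any solution satisfies $B(A\theta)u-w(A\theta)=O(r+r|u|)=O(r+|Z|)$. □

## 3. Convergence from every nearby point

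This section examines (QA), the conclusion of the classical theorem. Call $\nabla$ *elliptic* at $\mu$ if $\Delta(\xi)\ne0$ for all real $\xi\ne0$. At a non-degenerate point every connection is elliptic.

If $d$ is an odd multiple of $2^{4i+j}$ with $0\le j\le3$, its Radon–Hurwitz number is $\mathrm{RH}(d)=8i+2^j$. Two classical facts are needed (Adams, 1962; Adams et al., 1965).

- The largest dimension of a space of real $d\times d$ matrices whose non-zero members are invertible is $\mathrm{RH}(d)$.
- By the construction of Hurwitz and Radon, there are $\mathrm{RH}(d)-1$ anticommuting, skew, orthogonal $d\times d$ matrices.

THEOREM 3.1. *Let $\mu$ be a Morse–Bott critical point, of nullity $d$ and rank $m$, of a smooth function on $G$.*

(i) *If $\nabla$ is elliptic at $\mu$, then (QA) holds.*

(ii) *In the space of left invariant connections, the interior of the set for which (QA) holds consists exactly of the elliptic ones. It is non-empty if and only if $d=0$ or $m\le\mathrm{RH}(d)$.*

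(iii) *If $d\ge1$ and $m<\mathrm{RH}(d)$, some skew $\omega$ is elliptic. Then (QA) holds with the update $\sigma_k\exp Z_k$.*

*Proof.* (i) For $|\theta|=1$ and small $x,r$, the matrix $M$ of Lemma 2.3 has a bounded inverse. Hence

$$|Z|+|z_+-z|\le C|y|,\qquad |y_+|\le C|y|^2.$$

If $z_0$ is small, $|y_k|$ at least halves at each step. The iterates therefore stay near $\mu$ and converge to a point of $N$, with $|y_k|\le e_k\le2C|y_k|$. This gives (QA).

(ii) The difference of two left invariant connections at $\mu$ is an arbitrary tensor. Thus $\omega\mapsto\Gamma$ is affine and surjective. Ellipticity is an open condition, so by (i) elliptic connections lie in the interior.

Suppose instead that $\Delta(A\theta)=0$ with $0<|\theta|<1$. By (4), an arbitrarily small change of $\Gamma$ on $\mathbb R^m\times\mathbb R^d$ puts $w(A\theta)$ outside the range of $B(A\theta)$ and leaves $B$ unchanged. Lemma 2.4 with $\Omega=\{(0,\theta)\}$ then excludes (QA). Since $\beta$ is arbitrary, the last assertion of (ii) is the first fact quoted above.

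(iii) Take $m$ of the skew matrices above, say $I_1,\dots,I_m$. Then $\sum\xi_iI_i$ is orthogonal for $|\xi|=1$. Adding a suitable skew map to $\omega=\frac12[\cdot,\cdot]$ replaces $B(\xi)$ by $B(\xi)+t\sum\xi_iI_i$. For large $t$ this is invertible on the whole unit sphere. □

REMARK 3.2. Regard $f$ as a function on $G\times\mathbb R^k$ that is independent of the second factor. The nullity becomes $d+k$ and the rank is unchanged. For suitable $k$, part (iii) therefore applies to any Morse–Bott point. The torsion required depends on $f$. □

## 4. The dynamics of the direction of approach

When $\Delta$ has real zeros, the iterates may approach $N$ in directions along which the Newton equation is badly conditioned. This section shows that for suitable data the model seldom visits such directions. Assume $d\ge1$ and $m\ge2$.

All data and vectors in this section are complex. The dot product and $\perp$ refer to the standard bilinear form, and $\mathbb P=\mathbb P(\mathbb C^m)$. Let $\mathcal Y$ be an irreducible closed subvariety of the space of maps $\beta$, containing a member with $\Delta\not\equiv0$. Let $\mathcal P_{\mathcal Y}$ be the variety of data with $\beta\in\mathcal Y$ and $\det A\ne0$.

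Since $\Delta(Ay)^2Q(y)$ is polynomial, so is $\Delta(Ay)^{3m}\det DQ(y)$. Put

$$\Theta_P(y)=\Delta(Ay)^{3m+1}\det DQ(y).$$

This is a form of degree $n_1=d(3m+1)+m$ whose coefficients are regular functions of $P$. It is non-zero at $y$ exactly when $\Delta(Ay)\ne0$ and $DQ(y)$ is invertible. In that case $Q(y)=\frac12DQ(y)y\ne0$.

Fix $\ell\ge1$. A *regular orbit* is a sequence $y_0,\dots,y_{\ell-1}$ with $y_{k+1}=Q_P(y_k)$ and all $\Theta_P(y_k)\ne0$.

DEFINITION 4.1. A datum $P\in\mathcal P_{\mathcal Y}$ is *tame*, for $\mathcal Y$ and $\ell$, if $\Theta_P\not\equiv0$ and there is $\eta>0$ with the following property. For every $P'\in\mathcal P_{\mathcal Y}$ near $P$, each regular orbit of $Q_{P'}$ has at most $m-1$ terms with $|\Theta_{P'}(y_k)|<\eta|y_k|^{n_1}$.

LEMMA 4.2. *The tame data form a Zariski open subset of $\mathcal P_{\mathcal Y}$.*

*Proof.* The points $(P,[y_0],\dots,[y_{\ell-1}])$ arising from regular orbits form a constructible subset of $\mathcal P_{\mathcal Y}\times\mathbb P^\ell$. Its ordinary closure is therefore Zariski closed. So is the part of that closure on which at least $m$ of the $\Theta_P(y_k)$ vanish, and so is the projection of this part to $\mathcal P_{\mathcal Y}$. By compactness of $\mathbb P^\ell$, a datum fails to be tame exactly when it lies in this projection or $\Theta_P\equiv0$. □

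PROPOSITION 4.3. *There is a dense Zariski open set $\mathcal Y_0\subset\mathcal Y$ such that, for every $\ell$, every $\Gamma$ with $\beta\in\mathcal Y_0$ belongs to a tame datum.*

*Proof.* Put $S=A^{-1}$ and $h(\xi)=c(S\xi)$. Given $\Gamma$ and $S$, Eq. (4) determines $A_\bullet$ from $w$ and conversely. Thus $(\Gamma,S,w,h)$ are coordinates on $\mathcal P_{\mathcal Y}$, with $w$ an arbitrary quadratic map and $h$ an arbitrary cubic form.

Gradients in $\xi$ will be taken with $u$ held fixed. We have

$$\operatorname{grad}h=S\operatorname{grad}c(S\xi),\qquad \operatorname{grad}(u\cdot w)=\operatorname{grad}\big(\xi\cdot\Gamma(S\xi,u)\big)-SA_uS\xi.$$

In the variable $\xi=Ay$, the model (5) therefore becomes

$$\xi_+=S^{-1}(R+\tilde R),\qquad R=-\tfrac12\beta(u,u)+\operatorname{grad}(u\cdot w+h),\qquad B(\xi)u=w(\xi).\tag{6}$$

The remainder $\tilde R$ is the sum of a term bilinear in $(u,\xi)$ and a term quadratic in $\xi$. Its coefficients are $O(|S|)$ as $S\to0$, locally uniformly in $\Gamma$. The map $\xi\mapsto R$ depends only on $\pi=(\beta,w,h)$, which ranges over an irreducible variety $\Pi$.

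*Step 1: a lower bound for $R$.* We claim that for general $\pi_0\in\Pi$ there is $\kappa>0$ such that

$$|R(\xi)|\ge\kappa\big(|u||\xi|+|\xi|^2\big)\tag{7}$$

whenever $\pi$ is near $\pi_0$ and $\Delta(\xi)\ne0$.

Suppose that the ratio of $|R|$ to $|u||\xi|+|\xi|^2$ tends to zero along a sequence with $\pi\to\pi_0$. After scaling and passing to a subsequence, $\xi$ converges and one fixed coordinate of $\xi$ equals 1.

If $u$ has a bounded subsequence, the limit solves $B(\xi)u=w(\xi)$ and $R=0$. For fixed $(\beta,\xi,u)$ these are $d+m$ independent affine conditions on $(w,h)$, because $w(\xi)$ and $\operatorname{grad}h(\xi)$ are arbitrary. The triples $(\beta,\xi,u)$ have dimension $\dim\mathcal Y+m-1+d$. Hence $\pi_0$ lies in a fixed proper subvariety.

Otherwise we may write $u=\hat u/\tau$, where $\tau\to0$, $\hat u$ converges, and one fixed coordinate of $\hat u$ equals 1. Put

$$b_1=B(\xi)\hat u/\tau,\qquad b_2=\beta(\hat u,\hat u)/(2\tau).$$

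Since $B(\xi)u=w(\xi)$ and $\tau R\to0$, both quantities converge, and in the limit

$$w(\xi)=b_1,\qquad \operatorname{grad}(\hat u\cdot w)(\xi)=b_2.\tag{8}$$

The graph of $(\beta,\xi,\hat u,\tau)\mapsto(b_1,b_2)$ over $\tau\ne0$ is irreducible of dimension $\dim\mathcal Y+m+d-1$, and does not involve $w$ or $h$. The limit lies in the part of its closure where $\tau=0$. That part has dimension at most $\dim\mathcal Y+m+d-2$.

The left sides of (8) form a linear function of $w$ of rank $m+d-1$. Indeed, the gradient of $\hat u\cdot w$ at $\xi$ and the values of $d-1$ complementary components of $w$ can be prescribed freely. So $\pi_0$ again lies in a fixed proper subvariety. There are finitely many choices of normalized coordinates, and the claim follows.

*Step 2: a flag in general position.* Put $\Xi_\pi=\Delta^{3m+1}\det DR$, a polynomial in $(\pi,\xi)$. Let $\mathcal G\subset\Pi\times\mathbb P\times\mathbb P$ be the closure of

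$$\{(\pi,[\xi],[R(\xi)]):\Xi_\pi(\xi)\ne0\}.$$

Let $\mathcal G'$ consist of the points $(\pi,[\xi],[q])\in\mathcal G$ with $\Xi_\pi(\xi)=0$ or $\xi\cdot q=0$. The choice $w=0$, $h=\sum\xi_i^3$ shows that $\mathcal G$ is non-empty and that $\mathcal G'\ne\mathcal G$. Since $\mathcal G$ is irreducible of dimension $\dim\Pi+m-1$, the general fibre $\mathcal G'_\pi$ has dimension at most $m-2$.

Choose $\pi_0$ satisfying this dimension bound, the estimate (7), and $\Xi_{\pi_0}\not\equiv0$. The maps $\beta$ for which such a choice exists include a dense open set $\mathcal Y_0$. Let $\Sigma\subset\mathbb P$ be the zero set of $\Xi_{\pi_0}$.

For a basis $v_1,\dots,v_m$ of $\mathbb C^m$ put

$$V_j=\operatorname{span}(v_1,\dots,v_j),\qquad \mathcal T_j=\mathbb P(V_j)\times\mathbb P(V_{j-1}^\perp),\qquad 1\le j\le m,$$

with $V_0=0$. The group $GL_m$ acts on $\mathbb P\times\mathbb P$ by $([\xi],[q])\mapsto([g\xi],[g^{-T}q])$. It has two orbits, $\xi\cdot q\ne0$ and $\xi\cdot q=0$, of dimensions $2m-2$ and $2m-3$. The variety $\mathcal T_j$ meets them in dimensions $m-1$ and at most $m-2$ respectively.

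In a homogeneous variety, a general translate of one subvariety misses another if their dimensions sum to less than the ambient dimension (Kleiman, 1974). Applying this in each orbit, we can choose the basis so that

$$\mathcal T_j\cap\mathcal G'_{\pi_0}=\emptyset\qquad(1\le j\le m).\tag{9}$$

It follows that all small $\delta>0$ have the following property.

$(*)$ *Suppose that $(\pi,[\xi],[q])$ is within $\delta$ of $\mathcal G$, $\pi$ is within $\delta$ of $\pi_0$, $[\xi]$ is within $\delta$ of $\mathbb P(V_i)$, and $[q]$ is within $\delta$ of $\mathbb P(V_{j-1}^\perp)$. Then $j\le i$. If also $[\xi]$ is within $\delta$ of $\Sigma$, then $j<i$.*

Indeed, a limit of counterexamples would lie in $\mathcal G_{\pi_0}\cap\mathcal T_i$. It would satisfy $\xi\cdot q=0$ if $j>i$, and $[\xi]\in\Sigma$ if $j=i$. Both contradict (9). Fix such a $\delta$, small enough that the $\delta$-neighbourhood of $\Sigma$ is not all of $\mathbb P$.

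*Step 3: the choice of $S$.* Take $S^{-1}=\sum_i\tau^iv_iv_i^T$ with $\tau>0$ small. Given $q\ne0$, put $q_i=v_i\cdot q$ and let $j=j(q)$ maximize $\tau^{j/2}|q_j|$. Then

$$|q_i|\le\tau^{1/2}|q_j|\quad(i<j),\qquad \tau^i|q_i|\le\tau^{1/2}\tau^j|q_j|\quad(i>j).$$

For small $\tau$, and uniformly in $q$, the point $[q]$ is therefore within $\delta/2$ of $\mathbb P(V_{j-1}^\perp)$, and $[S^{-1}q]$ is within $\delta/2$ of $\mathbb P(V_j)$.

Now multiply $S$ by a small scalar, which does not affect these statements. By (7), we can arrange that $[R+\tilde R]$ is within $\delta$ of $[R]$ wherever $\Delta\ne0$. Outside the $\delta$-neighbourhood of $\Sigma$, both $\Delta$ and $\det DR$ are bounded away from zero on the unit sphere. So we can also arrange that $\det D(R+\tilde R)$ is bounded away from zero there.

These properties hold uniformly for data near the resulting datum $P$, with $\delta$ in place of $\delta/2$. In particular $\Theta_P\not\equiv0$. Moreover there is $\eta>0$ such that, for these data, $|\Theta(y)|<\eta|y|^{n_1}$ forces $[Ay]$ to be within $\delta$ of $\Sigma$.

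*Step 4: counting.* Take a regular orbit of a nearby datum and write $\xi_k=Ay_k$. Put $j_k=j\big((R+\tilde R)(\xi_k)\big)$ and $j_{-1}=m$. By (6) and Step 3, $[\xi_k]$ is within $\delta$ of $\mathbb P(V_{j_{k-1}})$. Also $R(\xi_k)\ne0$ by (7), so $(\pi,[\xi_k],[R(\xi_k)])\in\mathcal G$ by continuity.

Now $(*)$ gives $j_k\le j_{k-1}$, with strict inequality whenever $|\Theta(y_k)|<\eta|y_k|^{n_1}$. Since $1\le j_k\le m$, this happens at most $m-1$ times. □

## 5. Convergence from most nearby points

This section passes from the model to the real iteration and then proves the main theorems. Until the end of Proposition 5.2, $\mu$ is Morse–Bott with $d\ge1$ and $m\ge2$.

Write $\Theta_x=\Theta_{P(x)}$ and $\hat Q_x=Q_x/|Q_x|$. Let $\nu$ be the measure $dx\,dy/|y|^m$. For $z=(x,y)$ with $y\ne0$, put $\theta=y/|y|$ and

$$s(z)=\big\lceil\log\big(C/|\Theta_x(\theta)|\big)\big\rceil\in\{1,2,\dots,\infty\},$$

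where $C$ is a large constant. Call $z$ *admissible* if $|x|\le r_0$ and $0<|y|\le e^{-as(z)}$.

LEMMA 5.1. *One can choose $C$, $r_0$ and $a\ge1$, with $a$ depending only on $n$, so that the following statements hold. In (a) and (b), $z$ is admissible and $s=s(z)$.*

(a) *The Hessian at $z$ is non-singular, $|Z|$ and $|z_+-z|$ are at most $e^{as}|y|$, and*

$$e^{-as}|y|^2\le|y_+|\le e^{as}|y|^2.$$

(b) *If $|\theta'|=1$ and $\zeta=|x'-x|+|\theta'-\theta|\le e^{-as}$, then $\frac12\le|\Theta_{x'}(\theta')/\Theta_x(\theta)|\le2$ and*

$$|x'-x_+|+|\hat Q_{x'}(\theta')-\theta_+|\le e^{as}(\zeta+|y|).$$

(c) *For every integer $t\ge1$ and Borel set $E$,*

$$\nu\{z\text{ admissible}:s(z)=t,\ z_+\in E\}\le e^{at}\nu(E).$$

*Proof.* Put $\Lambda=e^s$ and $r=|y|$. Write $O_*(t)$ for a quantity bounded by $\Lambda^bt$, with $b$ depending only on $n$. For large $C$, the number $\Lambda$ exceeds each of the finitely many constants that depend on $f$, $\nabla$ and $\phi$. The exponents $b$ below are independent of $a$ once $a$ is large, and $a$ is chosen last.

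We have $|\Theta_x(\theta)|\ge\Lambda^{-1}$. On the ball $\mathcal U$ of radius $\Lambda^{-3}$ about $(x,\theta)$, the function $|\Theta|$ therefore stays within a factor two of this value. Hence $1/\Delta$ and $1/\det DQ$ are $O_*(1)$ on $\mathcal U$. For large $a$, the same holds for $1/\det M(x',t,\theta')$ with $0\le t\le r$.

Let $\Psi_t(x',\theta')=(x'_+,y'_+/t^2)$ be the rescaled Newton step from $(x',t\theta')$. By Lemma 2.3 and Cramer's rule, $u=O_*(1)$ and $Z=O_*(t)$. Moreover $\Psi$ extends smoothly to $t=0$, its derivatives of order at most two in $(x',t,\theta')$ are $O_*(1)$, and

$$\Psi_0(x',\theta')=(x',Q_{x'}(\theta')).$$

Thus $\Psi_r-\Psi_0=O_*(r)$ in $C^1(\mathcal U)$, and $(D\Psi_0)^{-1}=O_*(1)$. Euler's identity gives $1/|Q_{x'}(\theta')|=O_*(1)$. Statements (a) and (b) follow.

The same bounds give $|D\Psi_0(x,\theta)^{-1}D\Psi_r-I|\le\frac12$ on a ball of radius $\Lambda^{-b}$ about $(x,\theta)$. On that ball $\Psi_r$ is injective and $1/\det D\Psi_r=O_*(1)$. The measure $\nu$ is invariant under scaling of $y$. Hence the Jacobian of $z\mapsto z_+$ with respect to $\nu$ has reciprocal $O_*(1)$.

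Consider the admissible points with a given value of $s$ and a given image $z_+$. Enlarge $b$ so that $|y|/|y_+|^{1/2}\in[\Lambda^{-b},\Lambda^b]$ for each of them. The points $(x,y/|y_+|^{1/2})$ then lie in a ball of radius $2\Lambda^b$. By the local injectivity they are $\Lambda^{-2b}$-separated, so there are $O_*(1)$ of them. The area formula now gives (c). □

Fix numbers $L$ and $\ell$, depending only on $d$ and $m$, by

$$L=n_1\big(a+2+d(a+1)\big),\qquad (1+L)^{(m-1)/\ell}\le6/5.\tag{10}$$

PROPOSITION 5.2. *Suppose that $P(x)\in\mathcal P_{\mathcal Y}$ for all small $x$, and that $P(0)$ is tame for $\mathcal Y$ and $\ell$. Then (QM) holds at $\mu$.*

*Proof.* Decrease $r_0$ so that, for $|x|\le r_0$, Definition 4.1 applies to $P'=P(x)$ and $\max_{|\theta|=1}|\Theta_x(\theta)|$ is bounded below. Given $\varepsilon$, put

$$\gamma=\min\{\varepsilon/4,\ \tfrac18(2/3)^\ell\},\qquad C_1=\tfrac54(1+L)^\ell,\qquad \alpha=\frac{\gamma}{aC_1}.$$

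Let $r$ be small, and put $\lambda=\log(1/r)$ and $b_k=\gamma\lambda(3/2)^k$.

Consider initial points with $|z_0|\le r$ and $|y_0|\ge r^2$. This discards a fraction $O(r^m)$ of the ball. Along the iteration write

$$s_k=s(z_k),\qquad \rho_k=\log(1/|y_k|),\qquad T_k=\alpha\lambda+\sum_{j<k}s_j.$$

Say that the orbit *passes test $k$* if $s_k\le LT_k$.

*Step 1: orbits that pass the tests.* We show by induction that if tests $0,\dots,k$ are passed, then $z_k$ is admissible and $aT_{k+1}\le b_k$.

Assume these conclusions for all indices less than $k$. Lemma 5.1(a) gives $|\rho_{j+1}-2\rho_j|\le b_j$ for $j<k$. Since $\lambda\le\rho_0\le2\lambda$ and $\sum_j b_j2^{-j-1}=2\gamma\lambda$, for $j\le k$ we obtain

$$(1-2\gamma)\lambda2^j\le\rho_j\le3\lambda2^j,\qquad |x_j|\le r+\sum_{i<j}r^{(1-3\gamma)2^i}\le r_0.\tag{11}$$

Admissibility also gives $|y_{j+1}|\le|y_j|$ for $j<k$. Test $k$ has not yet been used.

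Call $j$ a *visit* if $s_j>s_*:=1+\log(2C/\eta)$. At a visit, $|\Theta_{x_j}(\theta_j)|<\eta/2$. Consider a block of indices $i,\dots,i+\ell-1$, all less than $k$. Compare it with the model orbit

$$\theta'_i=\theta_i,\qquad \theta'_{j+1}=\hat Q_{x_i}(\theta'_j),$$

and put $\zeta_j=|x_i-x_j|+|\theta'_j-\theta_j|$. By the choice of $\gamma$,

$$(a+1)T_{i+\ell}\le2\gamma\lambda(3/2)^{i+\ell}\le\rho_i.$$

Starting from $\zeta_i=0$, Lemma 5.1(b) gives, successively along the block,

$$\zeta_j+|y_i|\le|y_i|e^{(a+1)(T_j-T_i)}\le e^{-as_j}.$$

The second inequality justifies the next application of the lemma. Thus the model orbit is regular up to scaling, and $|\Theta_{x_i}(\theta'_j)|<\eta$ at each visit. By tameness the block has at most $m-1$ visits.

Consequently there are at most $(m-1)k/\ell+\ell$ visits among $0,\dots,k$. At a visit the test gives $T_{j+1}\le(1+L)T_j$. At other indices $T_{j+1}\le\frac54T_j$, provided $\alpha\lambda\ge4s_*$. By (10),

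$$T_{k+1}\le\alpha\lambda(5/4)^{k+1}(1+L)^{(m-1)k/\ell+\ell}\le C_1\alpha\lambda(3/2)^k.$$

Hence $as_k\le aT_{k+1}\le b_k\le\rho_k$, which completes the induction.

*Step 2: the rate.* Suppose that all tests are passed. Then $|Z_k|$ and $|z_{k+1}-z_k|$ are at most $e^{b_k-\rho_k}$. The ratio of successive bounds is at most $e^{3b_k/2-\rho_k}\le\frac12$. So the iterates converge to a point of $N$, and

$$|y_k|\le e_k\le2e^{b_k}|y_k|.$$

It follows that

$$e_k+|Z_k|\le3r^{(1-3\gamma)2^k},\qquad e_{k+1}\le2e^{5b_k/2}e_k^2.$$

For small $r$ these imply (3).

*Step 3: the measure of the remaining points.* We use the inequality of Brudnyi and Ganzburg (1973). For a real polynomial $p$ of degree at most $n_1$, a ball $\mathcal U\subset\mathbb R^m$, and a measurable set $E\subset\mathcal U$ of positive volume, it states that

$$\sup_{\mathcal U}|p|\le\big(4m\operatorname{vol}\mathcal U/\operatorname{vol}E\big)^{n_1}\sup_E|p|.$$

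By homogeneity, the directions $\theta$ with $s>T$ have measure $O(e^{-T/n_1})$, uniformly for $|x|\le r_0$.

Let $\mathcal B_k$ be the set of initial points whose first failed test is test $k$. Fix the positive integers $s_0,\dots,s_{k-1}$ and let $t$ be their sum. By Step 1 and Lemma 5.1(a), $z_k$ lies in the set $E$ defined by

$$|x|\le\min\{r_0,\,re^{(a+1)t}\},\qquad r^{3\cdot2^k}\le|y|\le1,\qquad s(z)>L(\alpha\lambda+t).$$

In polar coordinates $\nu=dx\,d\rho\,d\theta$. Using (10), we get

$$\nu(E)\le C_2\,r^de^{d(a+1)t}\,2^k\lambda\,e^{-L(\alpha\lambda+t)/n_1}\le C_2\,2^k\lambda\,r^{d+2\alpha}e^{-(a+2)t},$$

with $C_2$ independent of $k$, $t$ and $r$. Pulling $E$ back $k$ times by Lemma 5.1(c) costs a factor $e^{at}$. The sum of $e^{-2t}$ over all choices of $s_0,\dots,s_{k-1}$ is $(e^2-1)^{-k}\le6^{-k}$. Therefore

$$\nu(\mathcal B_k)\le C_2\,3^{-k}\lambda\,r^{d+2\alpha}.$$

On the initial ball, Lebesgue measure is at most $r^m\nu$. The total fraction discarded is thus $O(r^m+\lambda r^{2\alpha})$, which is at most $r^\alpha$ for small $r$. □

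We can now prove the main result. It places no genericity assumption on the function or on its critical manifold.

THEOREM 5.3. *Let $f$ be any smooth function on a Lie group $G$, and let $\mu$ be any Morse–Bott critical point of $f$. Then (QM) holds at $\mu$, with the step (1), for every connection function $\omega$ outside a proper algebraic subset of the bilinear maps $\mathfrak g\times\mathfrak g\to\mathfrak g$.*

*Proof.* If $d=0$ or $m=1$, a generic connection is elliptic and Theorem 3.1 applies. Otherwise let $\mathcal Y$ be the space of all $\beta$. Proposition 4.3 provides a tame datum. We show that its 3-jet can be replaced by that of $f$.

A complex linear change of $y$ acts on data and conjugates their models, so it preserves tameness. Such changes carry $A$ to any invertible symmetric matrix.

Next let $K_X$ be an $m\times m$ matrix linear in $X$, and let $k:\mathbb C^m\times\mathbb C^m\to\mathbb C^m$ be symmetric and bilinear. Make the following additions:

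- add $AK_X+K_X^TA$ to $A_X$, and $y\cdot Ak(y,y)$ to $c(y)$;
- add $K_XY$ to both $\Gamma(X,Y)$ and $\Gamma(Y,X)$;
- add $2k(Y,Y')$ to $\Gamma(Y,Y')$.

They define an automorphism of $\mathcal P_{\mathcal Y}$ that leaves $B$ and $w$ unchanged. The bracket in (5) increases by $Ak(y,y)-AK_uy$, and the last term increases by $K_uy-k(y,y)$. Hence $Q$ is unchanged and tameness is preserved. Any increments $A'_X$ and $c'$ are obtained by taking $K_X=\frac12A^{-1}A'_X$ and $k(y,y)=\frac13A^{-1}\operatorname{grad}c'(y)$.

Thus, for the 3-jet $J$ of $f$, some complex $(\Gamma,J)$ is tame. By Lemma 4.2, $(\Gamma,J)$ is tame for generic complex $\Gamma$. It is then tame for generic real $\Gamma$, since real points are Zariski dense. The map $\omega\mapsto\Gamma$ is affine and surjective, so Proposition 5.2 completes the proof. □

For analytic functions the hypothesis cannot be weakened.

THEOREM 5.4. *Let $f$ be real analytic near a critical point $\mu$ that is not Morse–Bott. Then (QM), and hence (QA), fails at $\mu$ for generic $\omega$.*

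*Proof.* Suppose first that the Hessian at $\mu$ has rank $m\ge1$. The analytic splitting lemma gives coordinates in which

$$f=f(\mu)+\tfrac12y\cdot Ay+g(x),\qquad g=O(|x|^3).$$

Since $\mu$ is not Morse–Bott, $g\not\equiv0$. Let $\psi$ be the leading form of $g$, and let $g_3$ be its cubic part, which may vanish. Define $B$ and $w$ as in Section 2, with $A_\bullet=0$.

At $z_0=r(\chi,\theta)$, the elimination used in Lemma 2.3 gives $x_1=r(\chi+u)+O(r^2)$, where

$$\big(B(A\theta)-D^2g_3(\chi)\big)u=w(A\theta)+\operatorname{grad}g_3(\chi).$$

This holds locally uniformly where the matrix on the left is invertible.

Fix $\theta_0$ with $|\theta_0|=\frac12$. As $\omega$ varies, $B(A\theta_0)$ and $w(A\theta_0)$ are arbitrary. For generic $\omega$, the matrix is therefore invertible and $\operatorname{grad}\psi(\chi+u)\ne0$ on a closed ball $\Omega$ about $(0,\theta_0)$. For small $r$ and $z_0\in r\Omega$, there is then no critical point within $r^{3/2}$ of $z_1$. So (3) with $\varepsilon=\frac14$ fails on a fixed fraction of the ball.

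Suppose now that the Hessian vanishes. Let $\psi$ be the leading form of $f-f(\mu)$, of degree $p\ge3$. Choose a closed ball $\Omega$ in the unit ball on which $D^2\psi$ has its maximal rank and $\operatorname{grad}\psi\ne0$.

Near $\Omega$ the map $\operatorname{grad}\psi$ has constant rank. The range of $D^2\psi$ is the tangent space to its local image, so it is constant along each local fibre. By symmetry of $D^2\psi$, so is the kernel. The fibres are therefore locally affine, which is a classical fact. As $\psi$ is a polynomial, $\operatorname{grad}\psi$ is constant on all of $\chi+\ker D^2\psi(\chi)$ for $\chi\in\Omega$.

Suppose that (3) holds from $z_0=r\chi$, with $\chi\in\Omega$ and $\varepsilon<1/p$. Eq. (2) and Euler's identity give

$$D^2\psi(\chi)\big(Z_0/r+\chi/(p-1)\big)=O(r^{1-\varepsilon}).$$

Put $\kappa=(p-2)/(p-1)$. Using $e_1\le r^{2-2\varepsilon}$, we obtain

$$z_\infty/r=\kappa\chi+v+O(r^{1-2\varepsilon}),\qquad v\in\ker D^2\psi(\chi),\qquad |v|=O(r^{-\varepsilon}).$$

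Consequently

$$0=r^{1-p}\operatorname{grad}f(z_\infty)=\kappa^{p-1}\operatorname{grad}\psi(\chi)+O(r^{1-p\varepsilon}).$$

This is impossible for small $r$, so in this case (QM) fails for every connection. □

When the connection is prescribed, the polynomial $\Delta$ decides the generic behaviour.

THEOREM 5.5. *Let $\nabla$ be a smooth affine connection on $G$, and let $N$ be a submanifold with $0<\dim N<n$. There is an open dense set $N_0\subset N$ for which the following statements hold, with any step. In each, $f$ ranges over the functions that are Morse–Bott at $\mu\in N$ with critical manifold $N$, and genericity refers to the 3-jet at $\mu$.*

(i) *If $\Delta$ has no non-zero real zero, then (QA) holds for every $f$. Otherwise (QA) fails for generic $f$.*

(ii) *If $\Delta\not\equiv0$ and $\mu\in N_0$, then (QM) holds for generic $f$.*

(iii) *If $\Delta\equiv0$, then (QM) fails for generic $f$.*

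*If the diffeomorphisms preserving $\nabla$ and $N$ act transitively on $N$, one may take $N_0=N$.*

*Proof.* The first part of (i) is Theorem 3.1(i). Let $\xi\ne0$ be a real zero of $\Delta$, and let $X\ne0$ be orthogonal to the range of $B(\xi)$. By (4), $(\det A)^2X\cdot w(\xi)$ is a non-zero polynomial in the 3-jet. Where it does not vanish, Lemma 2.4 applies at $(0,\theta)$, with $\theta$ a small multiple of $A^{-1}\xi$. This proves (i).

If $\Delta\equiv0$, choose $\xi$ where $B$ has its maximal rank. The range of $B$ varies continuously there, so Lemma 2.4 applies on a whole ball about $(0,\theta)$. This proves (iii).

Let $N_0$ be the interior of the set of points at which either $\Delta\equiv0$ or the conclusion of (ii) holds for every step. It is invariant under the diffeomorphisms in the last assertion, so only its density remains to be shown. For $m=1$ this follows from (i). Let $m\ge2$.

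Take a non-empty open part of $N$ lying in one chart. By the Noetherian property, it contains a non-empty open set $U$ for which the Zariski closure $\mathcal Y$ of $\{\beta(x):x\in U\}$ is minimal. Then $\mathcal Y$ is irreducible. Otherwise the preimages of two proper closed subsets would cover $U$, and one of them would have interior, contrary to minimality.

If $\Delta\equiv0$ throughout $\mathcal Y$, then $U\subset N_0$. If not, the set of $x\in U$ with $\beta(x)\in\mathcal Y_0$ is open and non-empty. At each such point, Proposition 4.3 and Lemma 4.2 show that generic 3-jets give tame data. By Proposition 5.2 this set lies in $N_0$. □

## 6. Some examples

The first example separates the three Cartan–Schouten connections. The second shows that the exceptional sets in Theorems 5.3 and 5.5 cannot be omitted.

### 6.1. A SYMMETRIC SPACE OF CRITICAL POINTS

Let $G$ be connected, semisimple and non-compact, with Cartan involution $\vartheta$, Cartan decomposition $\mathfrak g=\mathfrak k\oplus\mathfrak p$ and Killing form $\langle\cdot,\cdot\rangle$. Take $N=\exp\mathfrak p$. The maps $\sigma\mapsto g\sigma\vartheta(g)^{-1}$ preserve the Cartan–Schouten connections and act transitively on $N$. Thus $N_0=N$, and it suffices to compute at the identity.

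The geodesics $\exp tX$, for $X\in\mathfrak p$, lie in $N$. Hence $B=0$ for the torsion free $(0)$ connection, and (QM) fails for generic $f$.

For the $(\pm)$ connections write $\xi=\langle V,\cdot\rangle$ with $V\in\mathfrak k$. Then

$$\xi\cdot\beta(u,X)=\pm\tfrac12\langle V,[u,X]\rangle=\pm\tfrac12\langle[V,u],X\rangle.$$

So $\Delta(\xi)\ne0$ exactly when $\operatorname{ad}V$ is injective on $\mathfrak p$. The centralizer in $\mathfrak g$ of a maximal abelian subalgebra of $\mathfrak k$ is a Cartan subalgebra (Knapp, 2002, Proposition 6.60). Such a $V$ therefore exists exactly when $\mathfrak k$ and $\mathfrak g$ have equal rank. By Theorem 5.5, the $(\pm)$ iterations satisfy (QM) for generic $f$ if and only if the ranks are equal.

For $SL(2,\mathbb R)$ the ranks are equal and $m=1$. Both connections with torsion then satisfy (QA) for *every* function that is Morse–Bott along the positive definite symmetric matrices. For a generic such function, the iteration in canonical coordinates does not even satisfy (QM).

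### 6.2. DIVERGENCE OF THE CLASSICAL ITERATION

On the additive group $\mathbb R^4$, with $\omega=0$, consider

$$f(t,s,b,p)=p\big(b-\tfrac12t^2\big)+\tfrac12e^ts^2.$$

This function is Morse–Bott along the parabola $b=t^2/2$, $s=p=0$, and $\Delta\not\equiv0$. The Hessian is invertible when $2p+e^ts^2\ne0$, and the Newton step gives

$$p_+=0,\qquad t_+=t-\frac{e^ts^2}{2p+e^ts^2},\qquad s_+=\frac{e^ts^3}{2p+e^ts^2}.$$

From almost every initial point one therefore has $s_k=s_1\ne0$ and $t_{k+1}=t_k-1$ for all $k\ge1$. The classical Newton method diverges almost everywhere, although the critical manifold is curved. By Theorem 5.3, a generic constant $\omega$ gives (QM) at the origin for the same function.

## 7. Conclusions

For a generic left invariant connection, the Morse–Bott condition can replace non-degeneracy in the convergence theorem, in the sense of (QM). Among analytic functions nothing weaker can. The stronger conclusion (QA) holds for an open set of connections exactly within the Radon–Hurwitz bound.

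These results concern the exact Newton equation. No numerical advantage is claimed over regularized methods, which converge from all nearby points. The connections of Theorem 5.3 need not have the one-parameter subgroups as geodesics. Whether skew connection functions suffice for every Morse–Bott point of even nullity is left open.
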